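# A Sharp Privacy Threshold for Function Sharing with Integer Masks on High-Girth Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function sharing protocol hides the affine coefficients of agents' costs with Gaussian masks that cancel along links. On expanders, its privacy parameter is bounded independently of the number $n$ of agents, at every noise level. We show that this guarantee has a sharp limit when coefficients and masks are integers. Suppose that the masks are independent with a symmetric law $\rho$, that the adversary sees all masked costs, and that the corrupted agents are not a vertex cut. Put $\beta=\sum_k\sqrt{\rho(k)\rho(k+1)}$. If $\rho$ is log-concave and $(d-1)\beta<1$, then on every network of maximum degree $d$ the privacy parameter grows at least logarithmically in the number of honest agents. If $(d-1)\beta>1$ and $\rho$ satisfies a mild tail condition, the parameter is bounded on every $d$-regular expander of logarithmic girth, against coalitions of bounded size. We also determine the critical variance over all independent symmetric integer masks.

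## I. Introduction

In distributed optimization, $n$ agents with costs $h_i:\mathbb R^m\to\mathbb R$ minimize $\sum_i h_i$ by exchanging messages over a network. The Function Sharing (FS) protocol of Gade and Vaidya [2] first adds random functions with zero sum to the costs, and then runs a non-private algorithm.

Gupta, Gade, Chopra and Vaidya [1] analyzed FS with Gaussian masks. Suppose that each link mask has variance $v$. If two coefficient matrices $A,B$ agree on the corrupted agents and have the same sum, the adversary's two views have KL divergence at most $\epsilon\|A-B\|^2$, where
$$\epsilon=\frac1{2v\,\underline\mu(\mathcal L_{\mathcal H})}. \tag{1}$$
Here $\underline\mu(\mathcal L_{\mathcal H})$ is the algebraic connectivity of the honest subgraph. Related Gaussian analyses appear in [4], [5]. On expanders, (1) does not grow with $n$.

Implementations use fixed-point numbers, so after scaling, the data and the masks are integers. The reason behind (1) then disappears. A change of inputs is absorbed by the masks along an electrical flow, which is fractional. An integer flow between two agents has squared norm at least their distance. The standard shift bound for the discrete Gaussian [6] therefore loses a factor of order $\log n$ on bounded-degree expanders.

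Uniform masks modulo a large integer give perfect privacy [3]. However, they use order $\log n$ bits per link, and they do not preserve the sum over the reals. Integer noise has also been studied for a revealed total [7] and for a single secret [8], where the network plays no role.

**Summary of contributions.** We determine when the loss of $\log n$ is real. The masks are independent and symmetric throughout, and the adversary has the worst-case view used in [1].

- Below the threshold $(d-1)\beta=1$, the loss occurs on every network of maximum degree $d$, for all log-concave masks (Theorem 1).
- Above the threshold, it does not occur on $d$-regular expanders of logarithmic girth, for masks with a tail condition and coalitions of bounded size (Theorem 2). On these networks, discrete Gaussian masks of large enough scale recover (1) up to a constant factor.
- Over all mask laws, the critical variance is given by an exact formula and lies between $1/(2(d-1)^2)$ and $1/(2d(d-2))$ (Theorem 3).

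Several ideas come from other problems. The lower bound counts self-avoiding paths, as in [14]. Hiding a random path in noise by a second-moment argument is due to [10], building on [9]. Thresholds of this form occur for random walks on random weighted trees [11], planted matchings [12], and percolation on high-girth expanders [13]. Our lower bound on a log-partition function is in the spirit of [15]. The new task is to hide arbitrarily many simultaneous transfers, in KL divergence, all the way down to the threshold.

## II. Problem Setup

The network is an undirected graph $\mathcal G$. A passive adversary corrupts a set $\mathcal C$ of agents. The honest agents $\mathcal H$ induce the graph $\mathcal G_{\mathcal H}$, which we assume connected. Thus $\mathcal C$ is not a vertex cut.

As in [1], the non-affine parts of the costs are known, and the private data are the linear coefficients $A=[\alpha_1,\dots,\alpha_n]$. We take $\alpha_i\in\mathbb Z^m$. The *view* consists of the corrupted agents' data, the masks on their links, and all the masked costs. This is the worst-case view analyzed in [1]. Our lower bounds need not hold for an adversary that sees less.

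**Definition 1.** A protocol is *$(\mathcal C,\epsilon)$-affine private on integers* if the following holds. For all integer matrices $A,B$ that agree on $\mathcal C$ and have the same sum over $\mathcal H$, the two views have the same support and
$$D_{KL}\big(\mathsf{View}_{\mathcal C}(A),\mathsf{View}_{\mathcal C}(B)\big)\le\epsilon\|A-B\|^2 .$$
The least such $\epsilon$ is denoted by $\epsilon^*$, with $\epsilon^*=\infty$ if there is none.

This is Definition 2 of [1], restricted to integers. For a symmetric law $\rho$ on $\mathbb Z$, put
$$\beta(\rho)=\sum_k\sqrt{\rho(k)\rho(k+1)} .$$
We use two conditions, both of which include $\rho(k)>0$ for all $k$.

- **(L)** $\rho(k)^2\ge\rho(k-1)\rho(k+1)$ for all $k$.
- **(T)** For some $\Lambda$ and all integers $j$, $\ \sum_k\rho(k-j)^2/\rho(k)\le e^{\Lambda j^2}$.

Both hold for the discrete Gaussian law $\rho(k)\propto e^{-k^2/(2s^2)}$ and for the geometric law $\rho(k)\propto x^{|k|}$ with $0<x<1$.

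**Definition 2.** Let $d\ge3$ and $a>0$. A *$(d,a)$-expander* is a $d$-regular graph on $n$ vertices with girth at least $a\log n$, whose adjacency eigenvalues other than the first have modulus at most $d-a$.

For every $d\ge3$ there is an $a>0$ for which arbitrarily large $(d,a)$-expanders exist [16]. We write $b=d-1$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

## III. Protocol and Privacy Guarantee

**Integer FS protocol.** Orient the links arbitrarily.

1. On each link $e$, one endpoint draws $r_e\in\mathbb Z^m$ with independent coordinates of law $\rho$, and sends it to the other.
2. Agent $i$ computes $u_i$, the sum of the masks on its outgoing links minus the sum on its incoming links. It sets $\widetilde h_i(x)=h_i(x)+u_i^Tx$.
3. The agents run a distributed optimization algorithm on the costs $\widetilde h_i$.

Since $\sum_i u_i=0$, the minimizers are unchanged. In [1], both endpoints draw a vector and the link mask is their difference. That corresponds to a particular kind of symmetric $\rho$.

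### A. Privacy Guarantee

**Theorem 1.** *Let $\mathcal G_{\mathcal H}$ be connected with maximum degree at most $d$, where $d\ge3$. Let $\rho$ be symmetric and satisfy (L), and suppose that $\theta=(d-1)\beta(\rho)<1$.*

*Consider two inputs that differ by moving one unit between honest agents at distance $\Delta$ in $\mathcal G_{\mathcal H}$. Some test on the view distinguishes them with both error probabilities at most $2\theta^\Delta/(1-\theta)$. Consequently,*
$$\epsilon^*\ge\tfrac12\log(1/\theta)\,\operatorname{diam}(\mathcal G_{\mathcal H})-C\ \ge\ c\log|\mathcal H|-C',$$
*where $c>0$, $C$ and $C'$ depend only on $d$ and $\theta$.*

**Theorem 2.** *Let $\mathcal G$ be a $(d,a)$-expander, and let $\mathcal C$ be a set of at most $t$ agents that is not a vertex cut. Let $\rho$ be symmetric and satisfy (T).*

1. *If $(d-1)\beta(\rho)>1$, then $\epsilon^*\le C(d,a,t,\rho)$.*
2. *If $\rho$ is discrete Gaussian with $s^2\ge3$, then $\epsilon^*\le C(d,a,t)/s^2$.*
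3. *In all cases, $\epsilon^*\le C(d,a,t,\rho)\log n$.*

A discrete Gaussian with $s\ge1$ has entropy $\log_2s+O(1)$ bits. By part 2, a privacy level $\epsilon\le1$ therefore costs $\frac12\log_2(1/\epsilon)+O(1)$ bits of entropy per link and coordinate, whatever the size of the network.

**Corollary 1.** *Fix $d$, $a$, and a symmetric $\rho$ satisfying (L) and (T). On large $(d,a)$-expanders, uniformly over all coalitions of at most $d-1$ agents,*
$$\epsilon^*=O(1)\ \text{ if }(d-1)\beta(\rho)>1,\qquad \epsilon^*=\Theta(\log n)\ \text{ if }(d-1)\beta(\rho)<1 .$$

*Proof.* It suffices to show that no such coalition is a vertex cut. A separated component $S$ with $|S|\le n/2$ has at least $a|S|/2$ boundary edges, all ending in $\mathcal C$. So $|S|$ is bounded. For large $n$, the girth condition makes $S$ a tree with $(d-2)|S|+2\ge d$ distinct neighbors, which is impossible. ∎

### B. The Least Possible Noise

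Define
$$v_d=\inf\{\operatorname{Var}(\rho):\ \rho\text{ symmetric on }\mathbb Z,\ \beta(\rho)>1/(d-1)\}.$$

**Theorem 3.** *For $d\ge3$,*
$$\frac1{2(d-1)^2}\le v_d\le\frac1{2d(d-2)} .$$

1. *Let $v<v_d$. Suppose that the mask coordinates are independent, symmetric and integer-valued, with variances at most $v$. Their laws are otherwise arbitrary and may differ between links. Then the conclusions of Theorem 1 hold on every connected honest graph of maximum degree at most $d$, with some $\theta=\theta(d,v)<1$.*
2. *Let $v>v_d$. Then some law of variance at most $v$ satisfies the hypotheses of Theorem 2(1).*

## IV. Proofs of Theorems 1 and 3

Let $\Theta$ be the oriented incidence matrix of $\mathcal G_{\mathcal H}$. A *flow* is a vector $f$ indexed by its edges, and $\Theta f$ is the *divergence* of $f$. We identify a directed path from $i$ to $j$ with its unit flow, whose divergence is $e_i-e_j$.

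Consider one coordinate. Let $r$ be the vector of masks on honest links, and let $\mathsf P$ be its law. For a zero-sum integer vector $\delta$ on $\mathcal H$, let $P_\delta$ be the law of $\Theta r+\delta$.

The adversary can subtract the masks it knows, and these are independent of $r$. Different coordinates are also independent. Hence
$$\epsilon^*=\sup_{\delta\ne0}\frac{D_{KL}(P_\delta,P_0)}{\|\delta\|^2}. \tag{2}$$
If $\rho>0$, the supports agree because $\mathcal G_{\mathcal H}$ is connected.

**Lemma 1.** *Let $w:\mathbb Z\to(0,\infty)$ be non-increasing, with $w(-1-k)=1/w(k)$. Suppose that the masks are independent and symmetric, and that $\mathbb E\,w(r_e)\le\theta/b$ on every link, where $\theta<1$. Then the conclusions of Theorem 1 hold.*

*Proof.* Let $\delta=e_i-e_j$. For a simple path $\gamma$ from $i$ to $j$, let $r_e^\gamma$ be the mask on $e\in\gamma$, signed in the direction of $\gamma$. Define
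$$\mathcal A_\pm=\Big\{r:\ \prod_{e\in\gamma}w(\pm r_e^\gamma)<1\ \text{ for every such }\gamma\Big\}.$$
At most $db^{l-1}$ of these paths have length $l$. By Markov's inequality, each of $\mathcal A_+$ and $\mathcal A_-$ fails with probability at most
$$\sum_{l\ge\Delta}db^{l-1}(\theta/b)^l\le\xi:=\frac{2\theta^\Delta}{1-\theta}.$$

Suppose that $\Theta r=\Theta r'+\delta$. Then $r-r'$ is an integer flow with divergence $e_i-e_j$. It therefore contains a simple path $\gamma$ from $i$ to $j$ on which $r_e^\gamma\ge r_e'^{\,\gamma}+1$. On this path,
$$w(-r_e^\gamma)\ge w(-1-r_e'^{\,\gamma})=1/w(r_e'^{\,\gamma}).$$
So we cannot have both $r\in\mathcal A_-$ and $r'\in\mathcal A_+$.

The sets $\Theta\mathcal A_-$ and $\Theta\mathcal A_++\delta$ are thus disjoint, which gives the test. If $\xi<1$, data processing gives
$$D_{KL}(P_\delta,P_0)\ge(1-\xi)\log(1/\xi)-\log2\ge\log(1/\xi)-2 .$$
The final bound is trivial if $\xi\ge1$. Now use $\|\delta\|^2=2$ and $\operatorname{diam}(\mathcal G_{\mathcal H})\ge\log_d|\mathcal H|-1$. ∎

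**Proof of Theorem 1.** Apply Lemma 1 with $w(k)=\sqrt{\rho(k+1)/\rho(k)}$. This function is non-increasing by (L), and $\mathbb E\,w(r_e)=\beta(\rho)$. ∎

**Proof of Theorem 3.** Let $p_0=1-\rho(0)$, so that $p_0\le\operatorname{Var}(\rho)$. By Cauchy–Schwarz,
$$\beta(\rho)=2\sum_{k\ge0}\sqrt{\rho(k)\rho(k+1)}\le2\sqrt{(1-p_0/2)\,p_0/2}\le\sqrt{2\operatorname{Var}(\rho)} .$$
This gives the lower bound on $v_d$. For the geometric law,
$$\beta=\frac{2\sqrt x}{1+x},\qquad \operatorname{Var}=\frac{2x}{(1-x)^2}=\frac{\beta^2}{2(1-\beta^2)}, \tag{3}$$
which gives the upper bound.

For part 2, take a symmetric law with variance below $v$ and $\beta>1/b$. Move its far tails to $0$, and mix in a small amount of a geometric law. Both strict inequalities persist. The ratio $\rho(k+1)/\rho(k)$ is now bounded away from $0$ and $\infty$, which implies (T).

For part 1, we use a least favorable law, as in robust statistics [18]. Fix $v'\in(v,v_d)$. The supremum of $\beta$ over symmetric laws of variance at most $y$ is a concave function of $y$. It tends to $1$ as $y\to\infty$, and it is at most $1/b$ at $y=v'$. Hence, for some $\zeta>0$,
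$$E_0:=\sup_\rho\big[\beta(\rho)-\zeta\operatorname{Var}(\rho)\big]\le1/b-\zeta v' .$$

Write $\psi=\sqrt\rho$. The variance penalty makes maximizing sequences tight, so the supremum is attained. The maximizer is an even, nonnegative unit vector in $\ell^2(\mathbb Z)$, and it satisfies
$$\tfrac12(\psi_{k+1}+\psi_{k-1})=(E_0+\zeta k^2)\psi_k . \tag{4}$$
By (4), it has no zero entries. Put $w(k)=\psi_{k+1}/\psi_k$. Then $w(-1-k)=1/w(k)$ and $w(0)=E_0<1$.

Suppose that $w(k)>w(k-1)$ for some $k\ge1$. By (4),
$$w(k+1)-w(k)=2\zeta(2k+1)+\frac1{w(k-1)}-\frac1{w(k)}>2\zeta .$$
Induction gives $w(k)\to\infty$, which contradicts $\psi\in\ell^2$. Thus $w$ is non-increasing.

Finally, for any symmetric mask of variance at most $v$, equation (4) gives
$$\mathbb E\,w(r_e)=\tfrac12\mathbb E[w(r_e)+w(-r_e)]\le E_0+\zeta v<1/b .$$
Lemma 1 completes the proof. ∎

## V. Proof of Theorem 2

We realize $\delta$ by a random integer flow whose independent copies overlap little. We then perturb the masks along that flow so that it can be absorbed. In this section, $C$ and $c$ denote positive constants that do not depend on $n$, $\delta$ or the choice of $\mathcal C$.

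We use two facts about $\mathcal G$.

First, $\underline\mu(\mathcal L_{\mathcal H})\ge c$. Indeed, a nonempty set $S\subset\mathcal H$ with $|S|\le|\mathcal H|/2$ has at least $\max(1,a|S|/2-dt)$ boundary edges in $\mathcal G_{\mathcal H}$, so Cheeger's inequality applies.

Second, let $N$ be the transition matrix of the non-backtracking walk on the $dn$ directed edges of $\mathcal G$. Let $\Pi$ be the matrix with all entries $1/(dn)$. By [17, Proposition 3.1], $bN$ is unitarily similar to a block-diagonal matrix with the following blocks:

- one entry $b$, and entries $\pm1$;
- for each nontrivial adjacency eigenvalue $\lambda_i$, a triangular $2\times2$ block whose diagonal entries are the roots of $z^2-\lambda_iz+b$ and whose off-diagonal entry has modulus at most $2b$.

Hence, for some $\lambda=\lambda(d,a)<1$,
$$\|N^s-\Pi\|_{2\to2}\le C\lambda^s\qquad(s\ge0). \tag{5}$$
The matrix $N$ is doubly stochastic. Reversing a walk preserves the product of its transition probabilities.

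### A. Deterministic Flows

**Lemma 2.** *For every zero-sum integer vector $y$ on $\mathcal H$ and every integer $T\ge0$, there is an integer flow $F$ with $\Theta F=y$ and*
$$\|F\|^2\le C\big(\|y\|^2+T\|y\|_1+\sqrt n\,e^{-cT}\|y\|\big).$$

*Proof.* The electrical flow $f=\Theta^T\mathcal L_{\mathcal H}^\dagger y$ satisfies $\|f\|^2\le C\|y\|^2$. With $W=I-\mathcal L_{\mathcal H}/(2d)$, we have
$$\mathcal L_{\mathcal H}^\dagger y=\frac1{2d}\sum_{s<T}W^sy+\mathcal L_{\mathcal H}^\dagger W^Ty ,$$
where $W^T$ denotes the $T$-th power. Since $W$ is a contraction in $\ell^1$, it follows that $\|f\|_1\le CT\|y\|_1+C\sqrt n\,e^{-cT}\|y\|$.

By flow integrality, $f$ is the mean of a random integer flow $F$ with divergence $y$ and $F_e\in\{\lfloor f_e\rfloor,\lceil f_e\rceil\}$. Then $\mathbb E F_e^2\le f_e^2+|f_e|$, and the claim follows. ∎

### B. Random Flows with Small Overlap

Fix an integer $\ell\ge1$. A *block* is a directed simple path with $\ell$ edges in $\mathcal G_{\mathcal H}$. For families $\Gamma,\Gamma'$ of blocks, let $X(\Gamma',\Gamma)$ be the number of blocks of $\Gamma'$ that share an edge with some block of $\Gamma$.

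**Lemma 3.** *Let $1<K_1<b^\ell$. Let $\delta\ne0$ be a zero-sum integer vector on $\mathcal H$, and put $q=\|\delta\|^2$. There is a random pair $(\Gamma,F_0)$, consisting of a family of blocks and an integer flow, with these properties:*

- *(a) The blocks and the support of $F_0$ are pairwise edge-disjoint, and $F_0+\sum_{f\in\Gamma}f$ has divergence $\delta$.*
- *(b) $\|F_0\|^2\le Cq$.*
- *(c) $\mathbb E\,K_1^{X(\Gamma',\Gamma)}\le e^{Cq}$ for every fixed $\Gamma'$ in the support of $\Gamma$.*

*The constant $C$ depends only on $d,a,t,\ell,K_1$.*

*Proof.* For bounded $n$, take $\Gamma=\emptyset$ and use Lemma 2. So assume that $n$ is large. Choose an integer $J\ge2$ and a number $K_3$ such that
$$K_2:=K_1^{J/(J-1)}<K_3<b^\ell .$$

*Part I: preparing the demand.* Round the electrical flow of $\delta$ toward zero. The resulting integer flow has squared norm at most $Cq$. After subtracting its divergence from $\delta$, the remaining demand has entries of modulus below $d$. Its support has size at most $Cq$.

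By (5), a walk of $O(\log n)$ steps that starts at distance greater than $R$ from $\mathcal C$ visits $\mathcal C$ with probability at most $C\lambda^R+O(n^{-1}\log n)$. Fix a constant $R$ that makes this at most $1/60$ for large $n$. Only boundedly many vertices lie within distance $R$ of $\mathcal C$. Move their demand to vertices outside this region along shortest honest paths. This uses a flow of bounded norm.

The demand now consists of $k\le Cq$ source units and $k$ sink units, with at most a constant number $D$ of units at each vertex. If $k=0$, we are done. Otherwise put
$$\tau=\log(eDn/k),\qquad T=\lceil C_0\tau\rceil,\qquad L=2JT,$$
where $C_0$ is a large constant. Note that $L\le C\log n$.

*Part II: drawing the paths.* We join one source unit to one sink unit at a time. We continue as long as the number $k'$ of remaining source units exceeds $k/\tau$. During these steps $n/k'\le e^{2\tau}$.

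Let $\mu$ be the law of a uniform outgoing edge at a uniform remaining source unit. Let $\mu'$ be the law of a uniform incoming edge at a uniform remaining sink unit. Both have squared norm at most $D/(dk')$. By (5), we can choose $C_0$ so that
$$dn\,\|N^s-\Pi\|_{2\to2}\,\max(\|\mu\|^2,\|\mu'\|^2)\le10^{-2}\qquad(s\ge T). \tag{6}$$
Give each walk $(x_0,\dots,x_L)$ of directed edges the weight
$$\omega(x_0,\dots,x_L)=dn\,\mu(x_0)\prod_{s=1}^LN(x_{s-1},x_s)\,\mu'(x_L).$$
Label each walk by a source unit and a sink unit at its ends, splitting its weight equally among the possible labels. We now discard walks in three stages.

1. Put $\phi=dn\,\mu N^{L/2}$ and $\phi'=dn\,N^{L/2}\mu'$. The walks with middle edge $x$ have total weight $\phi(x)\phi'(x)/(dn)$. By (6), the mean squares of $\phi-1$ and $\phi'-1$ are at most $10^{-2}$. Keep only the walks whose middle edge satisfies $\phi,\phi'\in[1/2,3/2]$. By Chebyshev's inequality, the retained weight is at least $1/5$. Each half, read from its end unit, now has weight at most $3/(2k')$ times its probability under the free walk from that unit.
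2. Discard the walks that visit $\mathcal C$. This removes weight at most $2\cdot\frac32\cdot\frac1{60}=\frac1{20}$.
3. While some unit carries positive weight below $1/(40k')$, discard all its walks. This removes weight at most $1/20$.

Weight at least $1/10$ remains. Normalize it and draw a walk. Given the earlier steps, this walk has two properties:

- **(P1)** Its law is at most $10\,\omega$.
- **(P2)** Given its source unit, its first half has law at most $60$ times that of the free walk from that unit. The same holds for its reversed second half, given its sink unit.

Erase loops to obtain a simple path, and remove the two units from the demand.

When the process stops, at most $k/\tau$ units of each sign remain. Lemma 2, with its parameter equal to a large multiple of $\tau$, routes them by a flow of squared norm at most $Ck$.

*Part III: removing crowded blocks.* For a drawn path $\gamma$, let $O_\gamma$ be the indicator vector of its edges, in both orientations. Define
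$$\mathsf G=\sum_{s=0}^LN^s,\qquad I=\sum_{\gamma\ne\gamma'}\langle O_\gamma,\mathsf G\,O_{\gamma'}\rangle ,$$
where the sum runs over ordered pairs of paths drawn at different steps.

Let $\sigma$ spread each of the $2k$ units uniformly over its outgoing edges. Let $\bar O$ be the sum of the vector $60\sum_{s\le L/2}\sigma N^s$ and its image under edge reversal.

Each unit is used at most once. So by (P2), given any initial part of the process, the conditional mean of the sum of all later vectors $O_\gamma$ is entrywise at most $\bar O$. Therefore $\mathbb EI\le2\langle\bar O,\mathsf G\bar O\rangle$.

By (5), we can write $\bar O=c_1\mathbf 1+z$ with $c_1\le CLk/n$, $z\perp\mathbf 1$ and $\|z\|^2\le Ck$. Since $L^3k/n\le C\tau^3e^{-\tau}\le C$, we obtain
$$\mathbb EI\le C(L^3k^2/n+k)\le Ck .$$
Condition on the event $I\le2\,\mathbb EI$, which has probability at least $1/2$.

Cut each path into consecutive blocks and a leftover of fewer than $\ell$ edges. Let $\eta_0\in(0,1)$ be a constant, to be chosen in Part IV. Call a block of $\gamma$ *good* if
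$$\Big(\mathsf G\sum_{\gamma'\ne\gamma}O_{\gamma'}\Big)(x)\le\eta_0$$
for both orientations $x$ of each of its edges.

A good block shares no edge with another path. A free walk started on it meets another path within $L$ steps with probability at most $\eta_0$. At most $I/\eta_0$ blocks are not good.

Let $c_e$ count the leftovers and non-good blocks that contain the edge $e$. Then
$$\sum_ec_e\le\ell(k+I/\eta_0),\qquad \sum_ec_e(c_e-1)\le I .$$
So these pieces form a flow of squared norm at most $Ck$. Let $F_0$ be the sum of this flow and the deterministic flows from Parts I and II.

Finally, add to $F_0$ every good block that meets its support. There are at most $Cq$ such blocks, and they are edge-disjoint. Let $\Gamma$ consist of the remaining good blocks. Properties (a) and (b) hold.

*Part IV: overlap with a free walk.* Fix $\Gamma'$ in the support of $\Gamma$, together with a system of paths that produces it. Consider a free walk of at most $L$ steps from any directed edge.

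First consider a single path $\gamma'$ of the system. Cut both the walk and $\gamma'$ into boundedly many pieces, each shorter than half the girth. This is possible because $L\le C\log n$. The union of one piece of each is a forest, so their common edges are consecutive along the walk. Thus the walk follows $\gamma'$ in at most a constant number of runs.

At each step, a run continues with conditional probability at most $1/b$. A run of $y$ edges meets at most $y/\ell+2$ blocks. Since $K_3^{1/\ell}<b$, the number $Y$ of blocks of $\gamma'$ that are visited satisfies
$$\mathbb E\,K_3^Y\le C_3 ,$$
where $C_3$ does not depend on $\eta_0$.

Now divide the walk into phases. The first phase starts at the first visit to a block of $\Gamma'$. A new phase starts at each visit to a block of $\Gamma'$ that belongs to a different path from the current one. Let $Y_j$ count the blocks visited in phase $j$, and write $K_3=K_2^{p_1}$ with $p_1>1$.

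Given the walk up to the start of phase $j$, we have $\mathbb EK_2^{Y_j}\le C_3$. By Hölder's inequality,
$$\mathbb E\big[K_2^{Y_j};\ \text{another phase follows}\big]\le C_3^{1/p_1}\eta_0^{1-1/p_1}.$$
Choose $\eta_0$ so that the right side is at most $1/2$. Summing over the number of phases, the total number $X$ of blocks of $\Gamma'$ that are visited satisfies
$$\mathbb E\,K_2^X\le C_1:=1+2C_3 . \tag{7}$$

*Part V: overlap with the drawn walks.* Consider a walk $(x_0,\dots,x_L)$. For $1\le j\le J$, let $X_j^-$ count the blocks of $\Gamma'$ visited at times at most $2(j-1)T$. Let $X_j^+$ count those visited at times at least $2jT$. Each visited block is counted for at least $J-1$ values of $j$. By the AM–GM inequality,
$$K_1^X\le\frac1J\sum_{j=1}^JK_2^{X_j^-+X_j^+}.$$

The $\omega$-integral of the $j$-th summand is $dn\,\mu M^-N^{2T}M^+\mu'$. Here $M^\pm$ are the transition matrices of the two outer segments, weighted by $K_2^{X_j^\pm}$.

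By (7), their row sums are at most $C_1$. By reversal, so are their column sums. Their $\ell^2$ operator norms are therefore at most $C_1$. Writing $N^{2T}=\Pi+(N^{2T}-\Pi)$ and using (6), we bound the integral by $2C_1^2$.

By (P1), each drawn walk has conditional expectation $\mathbb EK_1^X\le20C_1^2$. Multiply over the at most $k$ steps, and allow a factor $2$ for the conditioning in Part III. This gives
$$\mathbb EK_1^{X(\Gamma',\Gamma)}\le2(20C_1^2)^k\le e^{Cq},$$
which is (c). ∎

### C. Hiding the Flow in the Masks

Let $p=\rho^{\otimes\ell}$. By symmetry, this is the law of the masks on a block, signed in the direction of the block. We need a law on a block that is close to $p$ both before and after adding $\mathbf 1$.

**Lemma 4.** *Under the hypotheses of Theorem 2(1), there are $\ell$, constants $1<K<b^\ell$ and $\eta>0$, and a law $\nu$ on $\mathbb Z^\ell$ such that*
$$\eta\le\frac{\nu(z)}{p(z)}\le K\quad\text{for all }z,\qquad\sum_z\frac{\nu(z-\mathbf 1)^2}{p(z)}\le K .$$

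*Proof.* Put $\rho_*(k)=\sqrt{\rho(k)\rho(k+1)}/\beta$ and $g(k)=\log(\rho(k)/\rho(k+1))$. Under $\rho_*$, the variable $g$ has finite variance, because $e^{-|g|/2}g^2$ is bounded. It has mean zero by the symmetry $k\mapsto-1-k$. By Jensen's inequality,
$$Z:=\sum_z\min\{p(z),p(z+\mathbf 1)\}=\beta^\ell\,\mathbb E_{\rho_*^{\otimes\ell}}\,e^{-\frac12|\sum_ig(z_i)|}\ge\beta^\ell e^{-C\sqrt\ell}.$$
Since $b\beta>1$, we can choose $\ell$ and $K$ with $1/Z<K<b^\ell$. Define
$$\nu(z)=(1-\eta)\frac{\min\{p(z),p(z+\mathbf 1)\}}Z+\eta\,p(z).$$
The pointwise bounds are immediate. By (T) and Minkowski's inequality, the sum in the lemma is at most $(Z^{-1/2}+\eta e^{\Lambda\ell/2})^2$. This is below $K$ for small $\eta$. ∎

Write $D_2(Q,P)=\log\sum_xQ(x)^2/P(x)$. This quantity is at least $D_{KL}(Q,P)$, and it satisfies data processing.

**Proof of Theorem 2(1).** Take $\ell,K,\eta,\nu$ from Lemma 4. Draw $(\Gamma,F_0)$ from Lemma 3, with $K<K_1<b^\ell$.

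Given this pair, draw $\tilde r$ with law $\nu$ on each block and law $\rho$ on every other edge, all independently. Let $Q$ be the law of $\tilde r$. Let $Q'$ be the law of $\tilde r+F_0+\sum_{f\in\Gamma}f$.

Let $M$ be the law of $\Theta\tilde r+\delta$. By (a), it is also the image of $Q'$ under $\Theta$. The Donsker–Varadhan inequality, applied to $\log(M/P_0)$, and data processing give
$$D_{KL}(P_\delta,P_0)\le2D_{KL}(P_\delta,M)+D_2(M,P_0)\le2D_{KL}(\mathsf P,Q)+D_2(Q',\mathsf P). \tag{8}$$

*The second term.* Given $(\Gamma,F_0)$, the density of the shifted vector with respect to $\mathsf P$ is a product of mean-one factors on disjoint edge sets. Each block contributes a factor with second moment at most $K$. Each edge $e$ in the support of $F_0$ contributes one with second moment at most $e^{\Lambda F_{0,e}^2}$.

Take an independent copy $(\Gamma',F_0')$, and integrate the product of the two densities. Factors that share no edge with the other copy integrate to one. At most $Cq$ blocks of either copy meet the flow $F_0$ or $F_0'$ of the other. Cauchy–Schwarz on the remaining factors bounds the integral by
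$$e^{Cq}\,K^{[X(\Gamma,\Gamma')+X(\Gamma',\Gamma)]/2}.$$
By AM–GM and (c), it follows that $D_2(Q',\mathsf P)\le Cq$.

*The first term.* Let $\pi$ be the law of $\Gamma$. Let $W_\Gamma$ be the product of the factors $\nu/p$ over its blocks. Then $W=\sum_\Gamma\pi(\Gamma)W_\Gamma$ is the density of $Q$ with respect to $\mathsf P$.

Obtain $r$ from $\tilde r$ by redrawing from $\rho$ all edges in the blocks of $\Gamma$. Thus $r\sim\mathsf P$. Given $(\Gamma,\tilde r,r)$, draw $\Gamma'$ with probability $\pi(\Gamma')W_{\Gamma'}(\tilde r)/W(\tilde r)$. Put $X=X(\Gamma',\Gamma)$.

The ratio $W(r)/W(\tilde r)$ is the conditional mean of $W_{\Gamma'}(r)/W_{\Gamma'}(\tilde r)$, and the latter is at least $(\eta/K)^X$. Also $\mathbb E\log W(\tilde r)=D_{KL}(Q,\mathsf P)\ge0$. Jensen's inequality therefore gives
$$D_{KL}(\mathsf P,Q)=-\mathbb E\log W(r)\le\log(K/\eta)\,\mathbb EX . \tag{9}$$

To bound $\mathbb EX$, note that $\int W_\Gamma W_{\Gamma'}\,d\mathsf P\le K^{X(\Gamma',\Gamma)}$. Indeed, each block of $\Gamma'$ that meets $\Gamma$ contributes at most $K$, and all other factors involve disjoint edge sets.

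The joint law of $(\Gamma,\Gamma',\tilde r)$ is $\pi(\Gamma)\pi(\Gamma')\,\mathsf P\,W_\Gamma W_{\Gamma'}/W$. Hence, by (c),
$$\mathbb E\big[W(\tilde r)(K_1/K)^X\big]\le\sum_{\Gamma,\Gamma'}\pi(\Gamma)\pi(\Gamma')K_1^{X(\Gamma',\Gamma)}\le e^{Cq}.$$
Applying Jensen's inequality again, with $\mathbb E\log W(\tilde r)\ge0$, yields $\log(K_1/K)\,\mathbb EX\le Cq$.

Substituting into (9) and (8) gives $D_{KL}(P_\delta,P_0)\le C\|\delta\|^2$. The claim follows from (2). ∎

**Proof of Theorem 2(2).** Use Lemma 3 with $\ell=1$ and $K_1=3/2$. Let $F=F_0+\sum_{f\in\Gamma}f$, drawn independently of $r$. For the discrete Gaussian, completing the square gives
$$\sum_k\frac{\rho(k-j)\rho(k-j')}{\rho(k)}=e^{jj'/s^2}\qquad(j,j'\in\mathbb Z).$$
Since $\Theta(r+F)\sim P_\delta$, an independent copy $F'$ of $F$ satisfies
$$D_{KL}(P_\delta,P_0)\le\log\mathbb E\,e^{\langle F,F'\rangle/s^2}.$$
By (b), $\langle F,F'\rangle\le X(\Gamma',\Gamma)+Cq$. Also $1/s^2\le1/3<\log K_1$. Jensen's inequality and (c) now bound the right side by $Cq/s^2$. ∎

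**Proof of Theorem 2(3).** Lemma 2, with $T$ a large multiple of $\log n$, gives an integer flow $F$ with divergence $\delta$ and $\|F\|^2\le C\|\delta\|^2\log n$. By (T) and data processing, $D_{KL}(P_\delta,P_0)\le\Lambda\|F\|^2$. ∎

## VI. Numerical Example

Consider $(4,a)$-expanders with geometric masks $\rho(k)\propto x^{|k|}$. By (3), the threshold for this family is at variance $1/16$. By Theorem 3, no independent symmetric integer masks can lower it below $1/18$.

For $x=1/100$, the variance is about $0.020$ and $\theta\approx0.594$. A unit transfer between honest agents at distance $15$ is detected with error probability at most about $0.002$, and $\epsilon^*$ grows like $\log n$. Real Gaussian masks of the same variance have a bounded privacy parameter, by (1).

For $x=1/25$, the variance is about $0.087$ and $3\beta\approx1.15$. More than $92\%$ of the mask coordinates are zero in expectation. Nevertheless, on large networks $\epsilon^*$ is bounded independently of $n$ against any three corrupted agents.

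## VII. Concluding Remarks

For integer data, the size-independent guarantee of [1] has a sharp limit. No independent symmetric masks of variance bounded below $v_d$ achieve it on any growing family of networks of maximum degree $d$. Every larger variance suffices on $d$-regular expanders of logarithmic girth, against bounded coalitions that are not vertex cuts.

The constants in Theorem 2 are not optimized, and they may be large near the threshold. We have not settled the critical case $(d-1)\beta=1$, or the location of the threshold on networks with many short cycles.
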